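# A Product-Rule Proof of the Edge Deletion Semantics for Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative belief propagation is a standard method for approximate inference in Bayesian networks. Choi and Darwiche showed that it can be read as exact inference in any polytree obtained by deleting edges, provided that each deletion is suitably compensated. We give a shorter proof of this theorem. The key fact is that deleting and compensating an edge that lies on no cycle multiplies the probability of evidence, and all of its first partial derivatives, by one common factor. Fixed points and marginals are both expressed by these derivatives, so one application of the product rule accounts for both. The same step accounts for the correction that yields the Bethe approximation. The proof does not use d-separation or the correctness of belief propagation on polytrees, and it allows zeros in both the network and the messages.

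*Key words:* Bayesian networks, belief propagation, edge deletion, network polynomial, Bethe free energy

## 1 Introduction

Belief propagation computes exact marginals on a polytree, that is, a Bayesian network with no undirected cycle (Pearl, 1988). On other networks its updates are repeated in the hope of reaching a fixed point, a method known as iterative belief propagation (IBP). Choi and Darwiche explained what this method computes in *An Edge Deletion Semantics for Belief Propagation*, which we cite as [CD]. They delete edges from a network, attach free parameters to each deleted edge, and tune the parameters by an algorithm called ED-BP. Their main result identifies the two algorithms:

- If all edges are deleted, ED-BP and IBP agree iteration by iteration [CD, Theorem 2].
- If the deletions leave any polytree, the fixed points of ED-BP correspond to those of IBP and give the same marginals [CD, Theorem 3 and Corollaries 1 and 2].
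- At such a fixed point, the polytree's probability of evidence, divided by one factor per deleted edge, is the Bethe approximation [CD, Theorem 4].

The first statement is a direct calculation. The work lies in passing from the fully disconnected network to an arbitrary polytree. In [CD] this is done one edge at a time, with separate arguments for the marginals, for the conditions on the other deleted edges, and for the free energy.

We also proceed one edge at a time, but we replace these three arguments by one. At an edge that lies on no cycle, the probability of evidence is an inner product $L\cdot R$ of two vectors, one for each side. After the edge is deleted it is $(L\cdot\lambda)(\pi\cdot R)$, where $\pi$ and $\lambda$ are the new parameters. When $\pi\propto L$ and $\lambda\propto R$, the two expressions have the same value and the same first derivatives, up to the factor $\pi\cdot\lambda$. Nothing needs to be known about the inside of either half.

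### 1.1 Overview

Section 2 writes the simplified network as a polynomial. Section 3 gives the single-edge identity and derives the correspondence with IBP, and Section 4 treats the Bethe free energy. We compare with earlier proofs in Section 5 and conclude in Section 6. Complete proofs, which rely on no outside results, appear in the Appendix.

## 2 Deleting a Set of Edges

Let $N$ be a Bayesian network over finite-valued variables, with edge set $E$ and evidence $\mathbf e$. For a variable $X$ with parents $\mathbf U$, let $f_X(x,\mathbf u)$ be the conditional probability $\theta_{x|\mathbf u}$ if $x$ agrees with $\mathbf e$, and zero otherwise. The following operation is that of [CD].

**Definition 1 (Edge Deletion)** *To delete an edge $d=U\to X$, replace $U$ as a parent of $X$ by a new root $\hat U_d$ with the same states, and give $U$ a new binary child observed in state $\hat s_d$. The parameters of $d$ are the vectors $\pi_d(u)=Pr'(\hat U_d{=}u)$ and $\lambda_d(u)=Pr'(\hat s_d\mid U{=}u)$, where $Pr'$ is the new distribution.*

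These vectors are called $PM$ and $SE$ in [CD]. As there, we scale each of them to sum to one. Let $N_D$ be the network with the edges $D\subseteq E$ deleted, and let $\mathbf e'$ consist of $\mathbf e$ and all the $\hat s_d$. Then $Pr'(\mathbf e')$ is the value of

$$Z_D=\sum\ \prod_X f_X(x,\mathbf u')\prod_{d=U\to X\,\in D}\lambda_d(u)\,\pi_d(\hat u_d). \tag{1}$$

The sum ranges over all instantiations of the original variables and the clones $\hat U_d$, and $\mathbf u'$ instantiates the parents $\mathbf U'$ of $X$ in $N_D$.

Following Darwiche (2003), we regard $Z_D$ as a polynomial whose indeterminates are the entries of the $f_X$, $\pi_d$ and $\lambda_d$. Derivatives are always taken before numbers are substituted. Every term contains exactly one entry of each of these tables. Collecting the terms that contain a given entry of $f_X$, we get

$$Pr'(X{=}x,\mathbf U'{=}\mathbf u\mid\mathbf e')=\frac{f_X(x,\mathbf u)}{Z_D}\,\frac{\partial Z_D}{\partial f_X(x,\mathbf u)}. \tag{2}$$

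A *parametrization of $D$* is a choice of probability vectors $\pi_d,\lambda_d$ for all $d\in D$ such that $Z_D>0$. The inequality says only that we can condition on $\mathbf e'$. Individual entries may be zero. We write $\propto$ for equality up to a positive scalar.

**Definition 2 (ED-BP)** *In a parametrization of $D$, an edge $d\in D$ is settled if*

$$\pi_d\propto\frac{\partial Z_D}{\partial\lambda_d}\qquad\text{and}\qquad\lambda_d\propto\frac{\partial Z_D}{\partial\pi_d}. \tag{3}$$

*An iteration of ED-BP replaces every $\pi_d$ and $\lambda_d$ by the corresponding right-hand side, normalized. A fixed point of $N_D$ is a parametrization in which every edge of $D$ is settled.*

Finally, put $z_d=\pi_d\cdot\lambda_d=\sum_u\pi_d(u)\lambda_d(u)$. A settled edge has $z_d>0$, because $Z_D=\lambda_d\cdot\partial Z_D/\partial\lambda_d$ is then a positive multiple of $z_d$.

## 3 Edge Deletion and Message Passing

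The following lemma is the only step in which the absence of cycles is used.

**Lemma 1** *Let $d\in E\setminus D$ lie on no undirected cycle of $N_D$, and let $D^+=D\cup\{d\}$. Discarding $\pi_d$ and $\lambda_d$ is a bijection from the parametrizations of $D^+$ in which $d$ is settled onto the parametrizations of $D$. At corresponding parametrizations,*

$$Z_{D^+}=z_d\,Z_D\qquad\text{and}\qquad\frac{\partial Z_{D^+}}{\partial p}=z_d\,\frac{\partial Z_D}{\partial p} \tag{4}$$

*for every indeterminate $p$ of $Z_D$.*

### 3.1 From the Fully Disconnected Network to Any Polytree

IBP keeps two normalized messages on each edge $d$: a message $\pi_d$ sent to the child and a message $\lambda_d$ sent to the parent. At a variable $X$, let $i$ range over the incoming edges and $j$ over the outgoing edges. The belief for the family of $X$ is

$$b_X(x,\mathbf u)=\frac1{T_X}\,f_X(x,\mathbf u)\prod_i\pi_i(u_i)\prod_j\lambda_j(x), \tag{5}$$

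where $T_X$ is the normalizing sum. We consider messages for which the beliefs exist, meaning that every $T_X$ is positive. In one iteration, each $X$ sends the normalizations of

$$\pi_d^{\rm new}(x)=\sum_{\mathbf u}f_X(x,\mathbf u)\prod_i\pi_i(u_i)\prod_{j\ne d}\lambda_j(x)\qquad(d\text{ outgoing}), \tag{6}$$

$$\lambda_d^{\rm new}(u)=\sum_{x,\mathbf u:\,u_d=u}f_X(x,\mathbf u)\prod_{i\ne d}\pi_i(u_i)\prod_j\lambda_j(x)\qquad(d\text{ incoming}). \tag{7}$$

**Theorem 1** *Read the messages of IBP in $N$ as edge parameters of $N_E$. Then $Z_E=\prod_XT_X$, the beliefs $b_X$ are the family marginals of $N_E$ given $\mathbf e'$, and an iteration of IBP is an iteration of ED-BP. From a common start, the two algorithms therefore agree at every iteration.*

Any polytree $N_D$, connected or not, can be turned into $N_E$ by repeated use of Lemma 1. This gives the main theorem.

**Theorem 2** *Let $N_D$ be a polytree. Discarding the messages on edges outside $D$ is a bijection from the fixed points of IBP in $N$ onto the fixed points of $N_D$. At corresponding fixed points,*

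$$Pr'(X{=}x,\mathbf U'{=}\mathbf u\mid\mathbf e')=b_X(x,\mathbf u)$$

*for every variable $X$ of $N$, and*

$$\frac{Z_D}{\prod_{d\in D}z_d}=\frac{Z_E}{\prod_{d\in E}z_d}. \tag{8}$$

Composing two of these bijections lets us compare two polytrees.

**Corollary 1** *If $N_D$ and $N_{D'}$ are polytrees, their fixed points are in bijection, and corresponding fixed points give the same node and family marginals.*

### 3.2 An Example

Take the four-variable network of [CD, Figure 3], with the edge $A\to B$ deleted and its parameters set to $\pi=(0.8262,0.1738)$ and $\lambda=(0.3438,0.6562)$. The edge $d=A\to C$ now lies on no cycle, and its two sides contribute

$$L\approx(0.275,\ 0.131),\qquad R\approx(0.375,\ 0.316).$$

Normalizing gives $\pi_d\approx(0.677,0.323)$ and $\lambda_d\approx(0.543,0.457)$. These are the IBP messages on $d$ reported in [CD, Section 3.2]. Deleting $d$ multiplies the probability of evidence by $z_d\approx0.515$, taking it from $0.1446$ to $0.0745$. Every first derivative is multiplied by the same factor, so $A\to B$ stays settled and the family marginals do not move.

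### 3.3 Stating the Fixed Points in Probabilities

Besides Equation 3, [CD] uses a second description of the fixed points, and states its Theorems 3 and 4 in those terms.

**Condition 1** *For every deleted edge $d=U\to X$ and every state $u$,*

$$Pr'(U{=}u\mid\mathbf e')=Pr'(\hat U_d{=}u\mid\mathbf e'), \tag{9}$$

$$Pr'(U{=}u\mid\mathbf e'\setminus\hat s_d)=Pr'(\hat U_d{=}u). \tag{10}$$

Our proof does not need this description, but the translation is short.

**Proposition 1** *Every fixed point satisfies Condition 1. Conversely, a parametrization that satisfies Condition 1 is a fixed point if no $\pi_d$ has a zero entry.*

Thus a polytree that satisfies Condition 1 with positive clone priors has the marginals of an IBP fixed point. Every other polytree then has a parametrization that satisfies Condition 1 and gives those same marginals.

The proviso on $\pi_d$ is implicit in [CD], where the proof of Theorem 1 cancels a factor proportional to $\pi_d(u)$. It cannot simply be dropped. Consider $X\leftarrow U\to Y$, with $U$ binary and uniform, and no evidence.

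- Delete both edges and set all four parameter vectors to $(1,0)$. Condition 1 holds, and $U$ has marginal $(1,0)$.
- Delete only $U\to X$. Equation 10 forces a uniform prior on the clone, whose component contains no evidence. Equation 9 then forces a uniform marginal on $U$.

So Condition 1 alone does not make two polytrees agree. With Equation 3 as the definition, Theorem 2 and Corollary 1 need no such proviso.

## 4 Edge Deletion and the Bethe Approximation

Write $b_U(u)$ for the marginal of $b_U$ on $U$ itself. Combining the energy and entropy terms of [CD, Equations 10 and 11], the Bethe free energy of the beliefs is

$$F_\beta=\sum_X\sum_{x,\mathbf u}b_X(x,\mathbf u)\log\frac{b_X(x,\mathbf u)}{f_X(x,\mathbf u)}-\sum_{U\to X\,\in E}\ \sum_u b_U(u)\log b_U(u), \tag{11}$$

where terms of zero belief are omitted. The Bethe approximation to $Pr(\mathbf e)$ is $\exp\{-F_\beta\}$.

**Theorem 3** *Let $N_D$ be a polytree. At a fixed point of $N_D$ and the corresponding fixed point of IBP,*

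$$\exp\{-F_\beta\}=\frac{Pr'(\mathbf e')}{\prod_{d\in D}z_d}.$$

Equation 8 already shows that the right-hand side is the same for every polytree. It remains only to substitute Equation 5 into Equation 11.

## 5 Related Work

*Edge deletion.* The results proved here are due to Choi and Darwiche [CD], building on (Choi and Darwiche, 2006, 2008). So is the strategy of moving between polytrees one edge at a time. Our proofs of Theorem 1 and Proposition 1 are condensed forms of theirs.

The simplification is in the single-edge step. In [CD], marginals are preserved by a lemma that uses d-separation, network pruning, and the equivalence of the two descriptions of a fixed point. A second argument, which cancels soft evidence parameters, checks the other deleted edges. Deletion and recovery are treated separately, and the extension to family marginals is stated without proof. The Bethe result then uses the exactness of the Bethe free energy on polytrees, together with another induction that tracks energy and entropy. Here Lemma 1 does all of this work, and there is only one induction over edges.

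*Message passing on the remaining tree.* Another route is to run belief propagation inside the polytree and match its messages with those of IBP. Watanabe and Fukumizu (2008, Theorem 1) argue in this way for positive binary pairwise models. They cut the graph into a tree, propagate messages from the leaves, and use a Perron–Frobenius argument to match normalizing constants. For Bayesian networks, this route needs Pearl's theorem that the messages on a polytree are uniquely determined and give exact beliefs. One must then identify derivatives with messages and keep track of the constants. We do not assume Pearl's theorem. It is the case $D=\emptyset$ of Theorem 2, and the exactness of the Bethe approximation on polytrees is the same case of Theorem 3.

Related descriptions of IBP come from tree-based reparametrization (Wainwright et al., 2003) and from the loop series (Chertkov and Chernyak, 2006). These rest, respectively, on the factorization of a tree distribution into its marginals and on an expansion over subgraphs. Neither is needed here.

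*Polynomials and edge contraction.* The closest precedent we know for Lemma 1 is due to Chertkov, Chernyak and Maximov (2018). For positive binary models on multigraphs, they show that contracting an edge between distinct nodes preserves the belief propagation estimate of the partition function. The first identity in Equation 4 is a form of that fact, and we do not claim it or the underlying factorization as new. Our contribution is the observation that the accompanying identity for derivatives proves the whole correspondence, in both directions and with zeros allowed.

Reading marginals as derivatives is due to Darwiche (2003). The expression of the Bethe free energy in terms of messages, which we rederive in Appendix B, is standard (see Mézard and Montanari, 2009, Chapter 14).

## 6 Conclusion

Deleting an edge that lies on no cycle, and settling its parameters, only rescales the network polynomial to first order. Fixed points and marginals are unaffected by such a rescaling, and the scale factor is the correction that appears in the Bethe approximation. Every polytree approximation therefore agrees with the fully disconnected one, where ED-BP and IBP are the same computation.

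# APPENDIX

## A Proofs for Section 3

**Proof of Lemma 1** Let $d=U\to X$, and write $\pi,\lambda,z$ for $\pi_d,\lambda_d,z_d$. Without $d$, the variables $U$ and $X$ lie in different components of $N_D$. Split the factors of Equation 1 into two groups: those whose variables all lie in the component of $U$, and the rest. The groups share only the variable $U$, which enters the second group only as an argument of $f_X$.

Sum the product of each group over its variables other than $U$, and call the results $L(u)$ and $R(u)$. Deleting $d$ replaces that argument of $f_X$ by the clone and adds the factors $\lambda$ and $\pi$. Hence, as polynomials,

$$Z_D=L\cdot R,\qquad Z_{D^+}=(L\cdot\lambda)(\pi\cdot R). \tag{A.1}$$

Now fix probability vectors for the edges of $D$. If $Z_{D^+}>0$, its gradients in $\lambda$ and $\pi$ are positive multiples of $L$ and $R$. So in that case $d$ is settled exactly when

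$$L=\ell\,\pi\quad\text{and}\quad R=r\,\lambda\qquad\text{for some }\ell,r>0. \tag{A.2}$$

Whenever Equation A.2 holds, we have $Z_D=\ell rz$ and $Z_{D^+}=\ell rz^2$. Thus $Z_{D^+}=zZ_D$, and each of $Z_D$, $Z_{D^+}$ is positive if the other is. Moreover, if $Z_D>0$ then $L$ and $R$ are nonnegative and nonzero, so exactly one pair of probability vectors $\pi,\lambda$ satisfies Equation A.2. This proves the bijection.

Finally, write $\partial$ for $\partial/\partial p$. Differentiating Equation A.1 and then substituting Equation A.2,

$$
\begin{aligned}
\partial Z_{D^+}&=(\partial L\cdot\lambda)(\pi\cdot R)+(L\cdot\lambda)(\pi\cdot\partial R)\\
&=(\partial L\cdot\lambda)\,rz+\ell z\,(\pi\cdot\partial R)\\
&=z\,(\partial L\cdot R+L\cdot\partial R)=z\,\partial Z_D.\qquad\square
\end{aligned}
$$

**Proof of Theorem 1** In $N_E$, no two of the tables $f_X$ share a variable, so Equation 1 factors as $Z_E=\prod_XT_X$. Hence $Z_E>0$ exactly when the beliefs exist, and Equation 2 reduces to Equation 5.

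For $d=U\to X$, the vector $\lambda_d$ occurs only in $T_U$, and $\pi_d$ occurs only in $T_X$. The gradients in Equation 3 are therefore positive multiples of $\partial T_U/\partial\lambda_d$ and $\partial T_X/\partial\pi_d$. These are the right-hand sides of Equation 6 at $U$ and of Equation 7 at $X$. □

**Proof of Theorem 2** We use induction on $|E\setminus D|$. The case $D=E$ is Theorem 1. Otherwise pick any $d\in E\setminus D$. Since $N_D$ is a polytree, Lemma 1 applies to $d$, and $N_{D^+}$ is again a polytree.

By Equation 4, passing from $D$ to $D^+$ multiplies $Z_D$ and all of its first derivatives by $z_d>0$. So an edge of $D$ satisfies Equation 3 in one network exactly when it does in the other, and the bijection of Lemma 1 restricts to a bijection between fixed points. The factor $z_d$ cancels in Equation 2, so the family marginals agree. It also cancels in

$$\frac{Z_{D^+}}{\prod_{c\in D^+}z_c}=\frac{Z_D}{\prod_{c\in D}z_c}.$$

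The theorem for $D$ now follows from the theorem for $D^+$. □

**Proof of Proposition 1** Fix a deleted edge $d$ and drop its subscript. Put $g=\partial Z_D/\partial\lambda$ and $h=\partial Z_D/\partial\pi$. Leaving $\hat s$ unobserved removes the factor $\lambda$ from Equation 1, so

$$Pr'(U{=}u,\mathbf e'\setminus\hat s)=g(u),\qquad Pr'(U{=}u,\mathbf e')=\lambda(u)g(u),\qquad Pr'(\hat U{=}u,\mathbf e')=\pi(u)h(u).$$

Equation 10 therefore says that $g=c\,\pi$ for some $c>0$. Given this, Equation 9 says that

$$c\,\pi(u)\lambda(u)=\pi(u)h(u)\quad\text{for all }u. \tag{A.3}$$

If $\pi$ has no zero entry, this gives $h=c\lambda$, so $d$ is settled. Conversely, if $d$ is settled, then $g=c\pi$ and $h=c'\lambda$, with $cz=\lambda\cdot g=Z_D=\pi\cdot h=c'z$. Since $z>0$, we have $c=c'$, and Equation A.3 holds. □

## B Proofs for Section 4

**Proof of Theorem 3** Let $d=U\to X$ be any edge of $N$. At the IBP fixed point, multiply Equation 6 at $U$ by $\lambda_d$, and multiply Equation 7 at $X$ by $\pi_d$. This shows that $b_U$ and $b_X$ have the same marginal on $U$, namely $q_d(u)=\pi_d(u)\lambda_d(u)/z_d$. Put

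$$S=\sum_{d\in E}\ \sum_{u:\,q_d(u)>0}q_d(u)\log\bigl(\pi_d(u)\lambda_d(u)\bigr).$$

Expand $\log(b_X/f_X)$ using Equation 5, in which all factors are positive wherever $b_X>0$. Each edge contributes $\log\pi_d$ at its child and $\log\lambda_d$ at its parent, both averaged under $q_d$. The first double sum in Equation 11 is thus $S-\sum_X\log T_X=S-\log Z_E$. The second is $S-\sum_{d\in E}\log z_d$. Subtracting,

$$\exp\{-F_\beta\}=\frac{Z_E}{\prod_{d\in E}z_d},$$

and Equation 8 completes the proof. □

## References

Chertkov, M., Chernyak, V. Y., 2006. Loop series for discrete statistical models on graphs. Journal of Statistical Mechanics, P06009.

Chertkov, M., Chernyak, V., Maximov, Y., 2018. Gauges, loops, and polynomials for partition functions of graphical models. arXiv:1811.04713.

[CD] Choi, A., Darwiche, A. An edge deletion semantics for belief propagation. Manuscript, University of California, Los Angeles.

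Choi, A., Darwiche, A., 2006. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In: Proceedings of AAAI. pp. 1107–1114.

Choi, A., Darwiche, A., 2008. Approximating the partition function by deleting and then correcting for model edges. In: Proceedings of UAI. pp. 79–87. arXiv:1206.3241.

Darwiche, A., 2003. A differential approach to inference in Bayesian networks. Journal of the ACM 50 (3), 280–305.

Mézard, M., Montanari, A., 2009. Information, Physics, and Computation. Oxford University Press.

Pearl, J., 1988. Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann.

Wainwright, M. J., Jaakkola, T., Willsky, A. S., 2003. Tree-based reparameterization framework for analysis of sum-product and related algorithms. IEEE Transactions on Information Theory 49 (5), 1120–1146.

Watanabe, Y., Fukumizu, K., 2008. Loop series expansion with propagation diagrams. arXiv:0808.1155.
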